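# Provable Black-Box Optimization via the Cross-Entropy Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The cross-entropy method minimizes a black-box function by sampling from a Gaussian, keeping the best samples, and refitting the Gaussian to them. It is a standard tool in planning and policy search, yet its convergence theory is asymptotic, and it can stall even on a linear function. We prove that its usual smoothed form has polynomial complexity once the covariance is updated sufficiently more slowly than the mean. For every quasi-convex function on $\mathbb R^d$ without plateaus, the method reaches a sublevel set of initial probability $p$ after $\tilde O\big(d\,(d+\log\frac1p)^2\big)$ evaluations, using only ranks and as few as five samples per round. For Lipschitz convex functions this gives accuracy $\epsilon$ after $\tilde O(d^3\log^2\frac1\epsilon)$ evaluations. Under additive log-concave noise, the same method has clipped regret $\tilde O(d^{1.5}\sqrt n)$ over $n$ evaluations. A planar example shows that, in the large-sample limit, both our ratio of step sizes and our number of rounds are necessary up to logarithmic factors.

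## 1 Introduction

The cross-entropy (CE) method [1, 2] is attractive because it needs so little from the objective $f:\mathbb R^d\to\mathbb R$. Each round draws $N$ points from a Gaussian, selects the $k$ points with the smallest values, called the *elites*, and moves the mean and covariance toward those of the elites. The method is used for policy search [4] and for planning with learned models [5], and recently for reinforcement fine-tuning [6].

Two obstacles have stood in the way of a complexity theory for it: i) *premature convergence* and ii) *finite batches*. Selection reduces the variance in the very direction in which the mean has to travel, so the Gaussian can collapse on a slope [10]. Moreover, a small batch says little about a $d\times d$ covariance, and each error in the fit changes all later samples. Kroese, Porotsky and Rubinstein [3] recommended, on empirical grounds, smoothing the variance more heavily than the mean. The available theorems are asymptotic. They concern finite search spaces [7], or modified updates and growing batches [8, 9].

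A second line of work studies evolution strategies, which also rank Gaussian samples. With covariance adaptation, linear convergence is known for objectives with ellipsoidal level sets [12, 13]. Without it, explicit rates are known for smooth strongly convex objectives, and they depend polynomially on the condition number [14]. To our knowledge, it has remained open whether the CE method minimizes general convex functions with polynomially many evaluations.

In this paper we show that it does, with no change other than the choice of its two smoothing parameters. The guarantee has the following features.

**Generality.** The objective need only be quasi-convex without plateaus. It may be non-smooth or discontinuous, and the bound is affine invariant.

**Small batches.** Two elites out of five samples suffice in every dimension.

**Noise tolerance.** With noisy evaluations of a convex function, ranks alone give clipped regret $\tilde O(d^{1.5}\sqrt n)$. This is the leading order obtained by Lattimore and György [18] with a purpose-built second-order method.

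**Sharpness.** The mean step should exceed the covariance step by a factor of about $d+\log(1/p)$. With a factor much smaller than $\log(1/p)$, the method can fail forever even with infinitely many samples.

We first describe elite selection as a reweighting, then give the algorithm and its guarantees. All proofs are in the appendix.

Throughout, $|\cdot|$ is the Euclidean norm, $\gamma=\mathcal N(0,I)$, and $\preceq$ is the semidefinite order. A function is quasi-convex if its sublevel sets are convex. The notation $\tilde O$ hides factors polylogarithmic in $d$, in $\log(1/p)$, in the inverse failure probability and, in the noisy case, in $n$. Numerical constants are not optimized.

## 2 Reweighting View of Elite Selection

### 2.1 Elites as Samples from a Reweighted Gaussian

Let $P$ be the current Gaussian, and condition on the $(k+1)$-th smallest observed value $s$. In the absence of ties, the elites are then independent draws from
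$$
\frac{w(x)\,P(dx)}{q},\qquad q=\int w\,dP .
$$
With exact evaluations, $w=\mathbf 1\{f<s\}$, which is log-concave when $f$ is quasi-convex. With additive noise of distribution function $F$, we have $w\propto F(s-f)$, which is log-concave when $f$ is convex and the noise is log-concave. In both cases $w$ is largest at the minimizers of $f$. These two properties are all that the analysis uses.

### 2.2 Geometry of One Reweighting Step

In whitened coordinates $P=\gamma$ and $w=e^{-V}$. The following lemma relates the first two moments of the elites to any point $u$ at which $w=1$.

**Lemma 1.** *Let $V:\mathbb R^d\to[0,\infty]$ be convex, with $V(u)=0$ and $q=\int e^{-V}d\gamma>0$. Let $a$ and $\Sigma$ be the mean and covariance of $\mu=e^{-V}\gamma/q$, and put*
$$
b=u-a,\qquad \Delta=\operatorname{tr}(I-\Sigma),\qquad D=\Delta+\langle a,b\rangle .
$$
*Then:*

*(a) $\Sigma\preceq I$, $\;0\le\Delta\le d$, and $D\ge0$;*

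*(b) $1-q\le 50\,(D+\Delta)$;*

*(c) for every $M>0$, $\;b^\top(I-\Sigma)b\le 6M|b|\,(D+\Delta)+2|b|^2e^{-M^2/2}$.*

**Remark.** Part (a) says that selection can push the mean away from $u$ only by removing variance. Part (b) says that a step which rejects many samples makes progress of one kind or the other. Part (c) is the key estimate. The trivial bound on its left side is $|b|^2\Delta$, and (c) saves a factor of $|b|$ up to a logarithm. This saving is what makes a slow covariance update harmless.

## 3 Cross-Entropy Algorithm

### 3.1 Overall Algorithm

> **Algorithm 1: Smoothed cross-entropy method**
>
> **Input:** $P_0=\mathcal N(m_0,C_0)$ with $C_0\succ0$; integers $k\ge2$ and $N\ge2k+1$; step sizes $\alpha,\beta$.
>
> For $t=0,\dots,T-1$:
> 1. Draw $N$ independent points from $P_t=\mathcal N(m_t,C_t)$ and evaluate them.
> 2. Let $x_1,\dots,x_k$ be those with the smallest values, with ties broken at random, and let $\bar x$ be their mean.
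> 3. Set $m_{t+1}=(1-\alpha)\,m_t+\alpha\,\bar x$.
> 4. Set $C_{t+1}=(1-\beta)\,C_t+\beta\,\frac{1-\nu}{k-1}\sum_{i=1}^k(x_i-\bar x)(x_i-\bar x)^\top$.

Here $\nu=0$ gives the unbiased sample covariance and $\nu=1/k$ gives the maximum-likelihood one. We take $\nu=0$ unless stated otherwise. The important parameter is the ratio
$$
\kappa=\alpha/\beta .
$$

### 3.2 Total Rejection under Inexact Refitting

Fix a target set $S\subset\mathbb R^d$. Call a run of steps 3 and 4 *$S$-admissible* if there is a filtration $(\mathcal G_t)$ with the following properties.

- The elites of rounds before $t$ are $\mathcal G_t$-measurable.
- There is a $\mathcal G_t$-measurable log-concave function $w_t:\mathbb R^d\to[0,1]$ with $w_t=1$ on $S$.
- Given $\mathcal G_t$, the elites of round $t$ are independent draws from $w_tP_t/q_t$, where $q_t=\int w_t\,dP_t$.

The functions $w_t$ may be chosen adversarially and need not come from a fixed objective.

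**Theorem 2.** *Let $c_0=2\cdot10^6$, $\;0<\beta\le\alpha\le1$, $\;0<p\le P_0(S)$ and $\delta\in(0,1)$. Let $\ell$ and $\Lambda$ satisfy*
$$
\ell\ge\log\frac{3T}{\delta},\qquad \Lambda\ge d\log\kappa+\log\frac{3}{p\delta},\tag{1}
$$
*and suppose that*
$$
\kappa\ge c_0\,\ell\Lambda,\qquad T\alpha\beta\,(d+\ell)\le k\Lambda,\qquad c_0\,\nu\beta T\le1 .\tag{2}
$$
*Then every $S$-admissible run satisfies, with probability at least $1-\delta$,*
$$
\sum_{t=0}^{T-1}(1-q_t)\le\frac{10^4\,\Lambda}{\beta}.
$$

**Remark.** For $y\in S$, the proof follows the potential
$$
\Phi_t=\tfrac12\,(y-m_t)^\top C_t^{-1}(y-m_t)+2\kappa\log\det C_t .
$$
By Lemma 1, it decreases in proportion to $1-q_t$, up to an additive error caused by the finite batch. A fixed dilation of the covariance ellipsoid therefore keeps a typical point of $S$ inside it. Its volume cannot become too small, and this bounds the total decrease. No single refit has to be accurate.

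## 4 Theoretical Guarantees

In this section we apply Theorem 2 to (**i**) exact evaluations and (**ii**) noisy evaluations, and then (**iii**) show that its condition on $\kappa$ is needed. Given a lower bound $p$ on $P_0(S)$ and a failure probability $\delta$, set
$$
H=d+\log\frac3{p\delta},\qquad \Lambda=cH\log H,\qquad \ell=c\log\frac H\delta,\qquad \kappa=c_0\,\ell\Lambda,\tag{3}
$$
where $c$ is a sufficiently large absolute constant.

### 4.1 Convergence with Exact Evaluations

**Theorem 3 (Quasi-convex objectives).** *Let $f:\mathbb R^d\to\mathbb R$ be quasi-convex, and let $S=\{f\le s^*\}$ satisfy $P_0(S)\ge p>0$. Assume that $\{f=s\}$ has Lebesgue measure zero for every $s>s^*$. Run Algorithm 1 with (3) and*
$$
\alpha=\min\Big\{1,\frac{k}{2\cdot10^5\,(d+\ell)}\Big\},\qquad \beta=\frac\alpha\kappa,\qquad T=\Big\lceil\frac{10^5\Lambda}{\beta}\Big\rceil .
$$
*With probability at least $1-2\delta$, some round $t<T$ has more than $k$ of its $N$ samples in $S$. If $N=O(k)$, the number of evaluations is*
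$$
NT=O\big((k+d+\ell)\,\ell\Lambda^2\big)=\tilde O\Big((k+d)\big(d+\log\tfrac1p\big)^2\Big).
$$
*The same holds for $\nu=1/k$ provided $k\ge2\cdot10^5c_0\Lambda$.*

**Remark.** Some condition on plateaus is unavoidable, since a function that is constant outside a tiny ball can be quasi-convex. For convex $f$ the condition holds automatically.

Suppose that $f$ is convex and $G$-Lipschitz with a minimizer within distance $\rho$ of $m_0$. Take $C_0=\rho^2I$ and $s^*=\min f+\epsilon$, where $\epsilon\le G\rho$. Then $S$ contains a ball of radius $\epsilon/G$ around the minimizer, so we may take
$$
\log(1/p)=2+d\log\big(2\sqrt d\,G\rho/\epsilon\big).\tag{4}
$$
For every $2\le k=O(d)$, the method finds an $\epsilon$-minimizer with $\tilde O\big(d^3\log^2(2G\rho/\epsilon)\big)$ evaluations. Once $k$ is a large enough multiple of $d+\ell$, the theorem takes $\alpha=1$, so the mean is not smoothed at all.

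### 4.2 Convergence with Noisy Evaluations

Now each evaluation returns $f(x)+\zeta$, and the algorithm ranks these noisy values. The noise variables are i.i.d. with a log-concave density, which the algorithm does not know. We scale $f$ so that their variance is one.

**Theorem 4 (Noisy convex objectives).** *Let $f:\mathbb R^d\to\mathbb R$ be convex with $f^*=\inf f>-\infty$. Let $n=NT$ and $0<p\le P_0(f\le f^*+n^{-2})$. Run Algorithm 1 with (3) for $\delta=1/n$, and with*
$$
\alpha=\min\Big\{1,\sqrt{\frac{k\kappa\Lambda}{T(d+\ell)}}\Big\},\qquad\beta=\frac\alpha\kappa .
$$
*Then the $n$ queried points $x^{(1)},\dots,x^{(n)}$ satisfy*
$$
\mathbb E\sum_{j=1}^n\min\{1,\,f(x^{(j)})-f^*\}=O\Big(\Lambda\sqrt{\tfrac Nk\,\ell\,(d+\ell)\,n}+N\ell\Lambda^2\Big).
$$

**Remark.** Take $N=5$ and $k=2$ in the Lipschitz setting of (4). Since the left side is at most $n$, the bound is $\tilde O(d^{1.5}\sqrt n)$, with $G\rho$ entering only through logarithms. The regret is clipped at the noise level, and we make no claim about unclipped regret.

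Because $f\ge f(m_t)$ on a half-space through $m_t$, the clipped error of $m_t$ is at most twice the expected clipped error of a sample from $P_t$. The mean of a uniformly chosen round therefore has expected clipped error $\tilde O(d^{1.5}/\sqrt n)$.

### 4.3 Necessity of Two Time Scales

The *large-sample dynamics* replace the elite mean and covariance by the exact mean and covariance of $P_t$ conditioned on a sublevel set of probability $1/2$. The proof of Theorem 2 covers these dynamics, with all sampling terms equal to zero. Hence, for objectives as in Theorem 3, the choices $\alpha=1$ and $\kappa=\tilde O(H)$ give $P_t(S)\ge1/2$ within $\tilde O(H^2)$ rounds.

**Theorem 5 (Lower bound).** *There is an absolute constant $c'>0$ with the following property. For every $L\ge20$ there are a quasi-convex $f:\mathbb R^2\to\mathbb R$ with null level sets, an initial Gaussian $P_0$, and a sublevel set $S$ with $\log(1/P_0(S))=L+O(1)$, such that for all $\alpha,\beta\in(0,1]$ the large-sample dynamics satisfy:*

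*(i) if $\alpha/\beta\le c'L$, then $P_t(S)<1/2$ for all $t$;*

*(ii) for any ratio $\alpha/\beta$, $\;P_t(S)<1/2$ for all $t\le c'L^2$.*

**Remark.** Thus no fixed pair of step sizes works for all quasi-convex functions, and the square on $\log(1/p)$ is a property of the method. The example is a narrowing wedge. It drives the mean away from its apex until the Gaussian can no longer return before collapsing.

**Open question.** Theorem 5 concerns fixed dimension and infinite batches. We do not know whether the dependence on $d$ in Theorem 3 is tight, or whether convex objectives allow a ratio $\kappa$ that is independent of the accuracy.

## 5 Related Work

| Method | Objective | Feedback | Guarantee |
|---|---|---|---|
| CE variants [8, 9] | General, under regularity conditions | Values or ranks | Asymptotic, growing batches |
| CMA-ES [13] | Ellipsoidal level sets | Ranks | Linear convergence, rate not explicit |
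| (1+1)-ES [14] | Smooth, strongly convex | Ranks | Polynomial in the condition number |
| Protasov [19] | Convex | Values | $O(d^2\log d\,\log\frac1\epsilon)$ evaluations |
| Lattimore and György [18] | Convex, Lipschitz | Noisy values | Regret of leading order $\tilde O(d^{1.5}\sqrt n)$ |
| CE, Theorem 3 | Quasi-convex, no plateaus | Ranks | $\tilde O(d(d+\log\frac1p)^2)$ evaluations |
| CE, Theorem 4 | Convex, Lipschitz | Noisy ranks | Clipped regret $\tilde O(d^{1.5}\sqrt n)$ |

**Relation to iterated refitting.** Ollivier et al. [11] prove that idealized rank-based natural-gradient flows improve a quantile of the objective. Štrupl et al. [16] prove global convergence of reward-weighted regression with exact updates and no function approximation. Livnat et al. [15] analyze a finite-sample process on product distributions with an arbitrary Boolean reward, using a population polynomial in $1/p$. Beh, Shadmi and Simatos [17] study the importance-sampling form of the CE method in high dimension, for events whose probability stays bounded away from zero. Our bounds use convexity to reach events that are exponentially rare.

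**Relation to second-order bandit methods.** The closest proof is that of Lattimore and György [18]. They run an online Newton step on an optimistic Gaussian smoothing of the loss, with a damped covariance update, and keep the minimizer within a bounded Mahalanobis distance. We borrow this strategy and combine it with the volume argument of the ellipsoid method [27]. Their gradient and Hessian estimates are designed for that analysis and use function values. Here the update is the given CE refit, and Lemma 1 supplies the inequalities that it needs.

**Relation to convex truncation.** De, Nadimpalli and Servedio [21] show that truncating a Gaussian to a convex set noticeably changes its mean or its expected squared norm. Lemma 1(b) is a statement of the same kind for log-concave weights.

**Summary of the comparison.** Polynomial query bounds for convex and quasi-convex minimization were already available from specialized algorithms [19, 20], and for exact convex evaluations [19] needs fewer queries than Theorem 3. What is new is that the CE method itself has such bounds, and that we can say which step sizes it needs to achieve them.

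## 6 Conclusion

With a sufficiently slow covariance update, the cross-entropy method behaves like a randomized ellipsoid method. It minimizes quasi-convex functions without plateaus using polynomially many evaluations, works with constant batches, and tolerates log-concave noise on convex objectives. The separation between its two step sizes, long used as a heuristic, is also necessary in the large-sample limit.

# Appendix

## A Standard Facts and Sampling Errors

We use three published facts.

**(F1)** [23] A probability measure proportional to $e^{-V}\gamma$, with $V$ convex, satisfies the log-Sobolev inequality $\operatorname{Ent}(e^\psi)\le\frac12\mathbb E[|\nabla\psi|^2e^\psi]$. This inequality is preserved by products and by 1-Lipschitz maps. If the law of a random vector $g$ satisfies it, then $\operatorname{Var}\psi(g)\le\mathbb E|\nabla\psi(g)|^2$ and $\log\mathbb Ee^{\langle h,\,g-\mathbb Eg\rangle}\le|h|^2/2$.

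**(F2)** [22, 25] Let a real random variable have a log-concave density $F'$, distribution function $F$ and variance $\sigma^2$. It exceeds its mean with probability at least $1/e$, and
$$
\frac{\min\{F,1-F\}}{\sqrt3\,\sigma}\le F'\le\frac1\sigma .
$$

**(F3)** [24] For Lipschitz $\psi$, $\;\int\big|\psi-\int\psi\,d\gamma\big|\,d\gamma\le\sqrt{\pi/2}\int|\nabla\psi|\,d\gamma$.

**Lemma 6.** *Let $z_1,\dots,z_k$, $k\ge2$, be independent draws from the measure $\mu$ of Lemma 1. Let $\xi=\bar z-a$, and let $\hat\Sigma$ be their unbiased sample covariance. For $v\in\mathbb R^d$ and $0\le s\le1/4$,*
$$
\log\mathbb Ee^{\langle v,\xi\rangle}\le\frac{|v|^2}{2k},\qquad
\log\mathbb Ee^{s|\xi|^2}\le\frac{2sd}{k},
$$
$$
\log\mathbb Ee^{s\operatorname{tr}(\hat\Sigma-\Sigma)}\le\frac{12s^2d}{k},\qquad
\mathbb E|(\hat\Sigma-\Sigma)v|^2\le\frac{15\,d\,|v|^2}{k}.
$$

*Proof.* Let $g$ be either $\sqrt k\,\xi$ or $(z_1-z_2)/\sqrt2$. It is centered, has covariance $\Sigma$, and satisfies (F1). This gives $\Sigma\preceq I$ and the first bound.

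The function $J(s)=\log\mathbb Ee^{s|g|^2}$ is finite for $s<1/2$, because $g$ is sub-Gaussian. Applying (F1) to $\psi=s|g|^2$ gives $sJ'-J\le2s^2J'$. So $(1/s-2)J(s)$ is nonincreasing, and for $0\le s\le1/4$,
$$
J(s)\le\frac{s\operatorname{tr}\Sigma}{1-2s}\le s\operatorname{tr}\Sigma+4s^2d .\tag{5}
$$
Using (5) at $s/k$ gives the second bound.

Put $k'=\lfloor k/2\rfloor\ge k/3$ and $g_j=(z_{2j-1}-z_{2j})/\sqrt2$. As in [26], $\hat\Sigma$ is the average, over permutations of the sample, of $\frac1{k'}\sum_{j\le k'}g_jg_j^\top$. By Jensen's inequality it suffices to prove the last two bounds for this average of independent terms. The third bound then follows from (5) at $s/k'$.

For the fourth, the variance inequality in (F1) gives $\mathbb E\langle g,v\rangle^4\le5|v|^4$ and $\mathbb E|g|^4\le d^2+4d\le5d^2$. By Cauchy–Schwarz, $\mathbb E|gg^\top v|^2\le5d|v|^2$. Dividing by $k'$ finishes the proof. ∎

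## B Geometry of One Reweighting Step

*Proof of Lemma 1.* The functions $V_j(z)=\inf_x\{V(x)+j|z-x|\}$ are convex, Lipschitz and nonnegative, and they vanish at $u$. They increase to $V$ off the boundary of $\{V<\infty\}$, which is a null set. By dominated convergence the corresponding $q,a,\Sigma$ converge. We may therefore assume that $V$ is Lipschitz. Expectations below are over $z\sim\mu$.

For Lipschitz $\psi$, integration by parts gives
$$
\mathbb E[\psi\,\nabla V]=\mathbb E[\nabla\psi-\psi\,z].\tag{6}
$$
Hence, for every $x$,
$$
\mathbb E\langle\nabla V(z),z-x\rangle=d-\mathbb E\langle z,z-x\rangle=\Delta+\langle a,x-a\rangle .
$$
Define $A=\langle\nabla V(z),z-u\rangle$ and $B=\langle\nabla V(z),z-a\rangle$. Then $\mathbb EA=D$ and $\mathbb EB=\Delta$.

**(a)** By (F1), $\Sigma\preceq I$, so $0\le\Delta\le d$. By convexity, $A\ge V(z)-V(u)=V(z)\ge0$, so $0\le\mathbb EV\le D$. Convexity and Jensen's inequality also give
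$$
B\ge V(z)-V(a)\ge-\mathbb EV\ge-D .\tag{7}
$$

**(b)** We may assume $\Delta\le1/2$, so that $\Sigma\succeq I/2$. Let $|x-a|\le1/8$. By convexity, $V\ge V(x)$ on some half-space whose boundary contains $x$. By (F2), this half-space has $\mu$-measure at least $1/e-\sqrt2/8>1/6$. Therefore $V(x)\le6\,\mathbb EV\le6D$.

Given $z$, choose such an $x$ with $\langle\nabla V(z),x-a\rangle=|\nabla V(z)|/8$. Then
$$
6D\ge V(x)\ge V(z)+\langle\nabla V(z),x-z\rangle\ge\tfrac18|\nabla V(z)|-B .
$$
Taking expectations gives $\mathbb E|\nabla V|\le48D+8\Delta$. By (F3) with $\psi=e^{-V}/q$, the total variation distance between $\mu$ and $\gamma$ is at most $\mathbb E|\nabla V|$. Since $0\le1-e^{-V}\le\min\{1,V\}$,
$$
1-q=\int(1-e^{-V})\,d\gamma\le\mathbb EV+\mathbb E|\nabla V|\le49D+8\Delta .
$$

**(c)** Assume $b\ne0$. We have $\langle\nabla V,b\rangle=B-A$, and (7) gives $|B-A|\le(B+D)+D+A$. Hence
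$$
\mathbb E|\langle\nabla V,b\rangle|\le\Delta+3D .
$$
Let $\omega=\langle z-a,b\rangle/|b|$. Let $\chi$ clip its argument to $[-M,M]$, and put $\psi=\chi(\omega)-\mathbb E\chi(\omega)$, so that $|\psi|\le2M$. Both $\psi$ and $\omega$ are centered, so (6) yields
$$
2M(\Delta+3D)\ge\mathbb E[\psi\langle\nabla V,b\rangle]
=|b|\big(\Pr(|\omega|<M)-\mathbb E[\chi(\omega)\,\omega]\big)
\ge|b|\big(1-2e^{-M^2/2}-\mathbb E\omega^2\big).
$$
The last step uses (F1) and $\chi(\omega)\omega\le\omega^2$. Multiply by $|b|$ and note that $|b|^2(1-\mathbb E\omega^2)=b^\top(I-\Sigma)b$. ∎

## C Total Rejection under Inexact Refitting

The update commutes with invertible affine maps, so we assume $m_0=0$ and $C_0=I$. Set
$$
R^2=200\,\kappa\Lambda,\qquad\theta=\frac{8\ell}{R^2},\qquad\lambda=4\theta,\qquad
\eta=\frac{64\alpha^2(d+\ell)}{k}+16\beta R^2e^{-\ell}+4\nu\beta R^2 .
$$
Conditions (1) and (2) imply $\ell\ge1$, $\;d\le\Lambda\le R^2$, and
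$$
\beta\ell\le\frac1{c_0},\qquad\beta R\sqrt\ell\le\frac{\alpha}{100},\qquad R\le\kappa,\qquad\lambda\le\frac1{48},\qquad T\eta\le65\,\kappa\Lambda .\tag{8}
$$
For the last inequality, the first term of $T\eta$ is at most $64\kappa\Lambda$, and the other two sum to at most $20R^2/c_0\le\kappa\Lambda$.

For $y\in S$, let $u_t=C_t^{-1/2}(y-m_t)$, so that $\Phi_t=\frac12|u_t|^2+2\kappa\log\det C_t$.

**Lemma 7.** *On the event $|u_t|\le R$,*
$$
\frac1\theta\log\mathbb E\big[e^{\theta(\Phi_{t+1}-\Phi_t)}\,\big|\,\mathcal G_t\big]\le-\frac{\alpha}{100}(1-q_t)+\eta .
$$

*Proof.* Condition on $\mathcal G_t$ and write $u=u_t$. The whitened elites $z_i=C_t^{-1/2}(x_i-m_t)$ are independent draws from the measure $\mu$ of Lemma 1, with $V(z)=-\log w_t(m_t+C_t^{1/2}z)$. Since $y\in S$, we have $V(u)=0$. We use the notation of Lemmas 1 and 6, and put
$$
v=u-\alpha a=(1-\alpha)u+\alpha b,\qquad X=\beta\big((1-\nu)\hat\Sigma-I\big)\succeq-\beta I .
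$$
By Lemma 1(a), $\langle a,b\rangle\ge-d$. So $|u|^2=|a+b|^2\ge|b|^2-2d$, which gives $|b|\le2R$ and $|v|\le2R$.

*Step 1: decomposition.* The update reads
$$
C_{t+1}=C_t^{1/2}(I+X)\,C_t^{1/2},\qquad|u_{t+1}|^2=(v-\alpha\xi)^\top(I+X)^{-1}(v-\alpha\xi).
$$
Write $(I+X)^{-1}=I+\Gamma$. Using $I+\Gamma\preceq2I$ and $-2\alpha\,\xi^\top\Gamma v\le\alpha^2|\xi|^2+|\Gamma v|^2$, we obtain
$$
|u_{t+1}|^2\le|v|^2+v^\top(\Gamma+\Gamma^2)v-2\alpha\langle\xi,v\rangle+3\alpha^2|\xi|^2 .
$$
Here $\Gamma+\Gamma^2=\phi(X)$ with $\phi(x)=-x/(1+x)^2$. Next,
$$
2\kappa\log\det(I+X)\le2\kappa\operatorname{tr}X\le-2\alpha\Delta+2\alpha\operatorname{tr}(\hat\Sigma-\Sigma).
$$
Finally, $\langle a,u\rangle=D-\Delta+|a|^2$ and $\alpha\le1$ give
$$
\tfrac12(|v|^2-|u|^2)\le-\alpha D+\alpha\Delta-\tfrac\alpha2|a|^2 .
$$
Combining the three inequalities,
$$
\Phi_{t+1}-\Phi_t\le-\alpha(D+\Delta)-\tfrac\alpha2|a|^2+Z_1+Z_2+Z_3+Z_4,\tag{9}
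$$
where
$$
Z_1=-\alpha\langle\xi,v\rangle,\quad Z_2=\tfrac32\alpha^2|\xi|^2,\quad Z_3=2\alpha\operatorname{tr}(\hat\Sigma-\Sigma),\quad Z_4=\tfrac12v^\top\phi(X)v .
$$
Let $\mathcal L(Z)=\lambda^{-1}\log\mathbb Ee^{\lambda Z}$. By Hölder's inequality, $\theta^{-1}\log\mathbb Ee^{\theta\sum_iZ_i}\le\sum_i\mathcal L(Z_i)$.

*Step 2: the first three terms.* Lemma 6, with $\lambda R^2=32\ell$ and $\lambda\le1/48$, gives
$$
\mathcal L(Z_1)\le\frac{64\alpha^2\ell}{k},\qquad\mathcal L(Z_2)\le\frac{3\alpha^2d}{k},\qquad\mathcal L(Z_3)\le\frac{48\lambda\alpha^2d}{k}\le\frac{\alpha^2d}{k}.\tag{10}
$$

*Step 3: the covariance term.* For $x\ge-\beta\ge-1/8$,
$$
\phi(x)\le2\beta,\qquad\phi(x)\le-x+3x^2,\qquad\phi(x)^2\le2x^2 .
$$
It follows that
$$
\lambda Z_4\le128\beta\ell\le1,\qquad Z_4\le-\tfrac12v^\top Xv+\tfrac32|Xv|^2,\qquad Z_4^2\le2R^2|Xv|^2 .
$$
Since $e^x\le1+x+x^2$ for $x\le1$,
$$
\mathcal L(Z_4)\le\mathbb EZ_4+\lambda\,\mathbb EZ_4^2\le-\tfrac12v^\top(\mathbb EX)v+66\,\ell\,\mathbb E|Xv|^2 .
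$$
We have $\mathbb EX=-\beta Q$, where $Q=I-(1-\nu)\Sigma$ satisfies $0\preceq Q\preceq I$. By Lemma 6,
$$
\mathbb E|Xv|^2\le\beta^2v^\top Qv+60\beta^2R^2d/k .
$$
By (8), $66\ell\beta\le1/2$ and $3960\,\ell\beta^2R^2\le\alpha^2$. Therefore
$$
\mathcal L(Z_4)\le\beta\,v^\top Qv+\frac{\alpha^2d}{k}\le\beta\,v^\top(I-\Sigma)v+4\nu\beta R^2+\frac{\alpha^2d}{k}.\tag{11}
$$
Now write $v=b+(1-\alpha)a$, and apply Lemma 1(c) with $M=\sqrt{2\ell}$:
$$
\begin{aligned}
\beta\,v^\top(I-\Sigma)v&\le2\beta\,b^\top(I-\Sigma)b+2\beta|a|^2\\
&\le34\,\beta R\sqrt\ell\,(D+\Delta)+16\beta R^2e^{-\ell}+2\beta|a|^2\\
&\le\tfrac\alpha2(D+\Delta)+\tfrac\alpha2|a|^2+16\beta R^2e^{-\ell}.
\end{aligned}\tag{12}
$$

By (9)–(12), the left side of the lemma is at most $-\frac\alpha2(D+\Delta)+\eta$. Lemma 1(b) completes the proof. ∎

*Proof of Theorem 2.* Draw $y$ from $P_0$ conditioned on $S$, independently of the run. Its law is at most $\gamma/p$. Let $\tau'$ be the first time at which $\log\det C_t<-2\Lambda$; this time does not depend on $y$. Let $\tau$ be the minimum of $T$, of $\tau'$, and of the first time at which $|u_t|>R$.

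We exclude three events, each of probability at most $\delta/3$.

1. *The event $\Phi_0>\kappa\Lambda$.* Here $\Phi_0=|y|^2/2$. Since $\int e^{|z|^2/4}d\gamma=2^{d/2}$, the probability is at most $p^{-1}2^{d/2}e^{-\kappa\Lambda/2}\le\delta/3$.

2. *The event*
$$
\Phi_\tau-\Phi_0+\frac\alpha{100}\sum_{t<\tau}(1-q_t)-\tau\eta>\frac\ell\theta=25\,\kappa\Lambda .
$$
For each fixed $y$, Lemma 7 and optional stopping show that the exponential of $\theta$ times the left side has mean at most one. By Markov's inequality, the probability is at most $e^{-\ell}\le\delta/3$.

3. *The event that $\tau'\le T$ and $|u_{\tau'}|\le R$.* Given the run, this requires $y$ to lie in a fixed ellipsoid of volume at most $(2R)^de^{-\Lambda}$. The density of $y$ is at most $p^{-1}(2\pi)^{-d/2}$. So the probability is at most $p^{-1}\kappa^de^{-\Lambda}\le\delta/3$.

Suppose that none of these events occurs. Since $C_{t+1}\succeq(1-\beta)C_t$, we have $\log\det C_\tau\ge-2\Lambda-2\beta d\ge-3\Lambda$. Together with (8), this gives
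$$
\frac12|u_\tau|^2+\frac\alpha{100}\sum_{t<\tau}(1-q_t)\le(1+25+65+6)\,\kappa\Lambda=97\,\kappa\Lambda<\frac{R^2}2 .
$$
Thus $|u_\tau|<R$. Because the third event does not occur, $\tau\ne\tau'$. Hence $\tau=T$, and
$$
\sum_{t<T}(1-q_t)\le\frac{9700\,\kappa\Lambda}{\alpha}\le\frac{10^4\Lambda}{\beta}.\qquad∎
$$

## D Convergence Analysis for Exact Evaluations

We first make Section 2.1 precise. In round $t$, apply the randomized probability integral transform to the $N$ observed values. Given the past, this yields independent uniform variables whose order is the ranking used by the algorithm. Let $U_t$ be the $(k+1)$-th smallest, and let $s_t$ be the corresponding observed value. Then $s_t$ is the $U_t$-quantile of the law of one observation.

Given the past and $U_t$, the elites, in random order, are independent samples conditioned on their uniform variable being below $U_t$. If the law of an observation has no atom at $s_t$, this is the same as conditioning on the observation being below $s_t$, an event of probability $U_t$. Moreover, $U_t$ is independent of the past, and $N\ge2k+1$ gives
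$$
\Pr(U_t\le\tfrac12)=\Pr\big(\mathrm{Bin}(N,\tfrac12)\ge k+1\big)\ge\tfrac12 .\tag{13}
$$
We let $\mathcal G_t$ be generated by the past and $U_t$.

*Proof of Theorem 3.* Both $\kappa$ and $T$ are bounded by a fixed polynomial in $c$ and $H$, and $H\ge2$. So (1) holds when $c$ is large enough. Since $\beta T\le2\cdot10^5\Lambda$, the choices of $\alpha$ and $\beta$, and of $k$ when $\nu=1/k$, give (2).

Let $t^*$ be the first round with $s_t\le s^*$. In that round, more than $k$ samples lie in $S$. From round $t^*$ onward, replace the elites by fresh samples from $P_t$, which corresponds to $w_t\equiv1$. This does not change $t^*$.

For $t<t^*$, take $w_t=\mathbf 1\{f<s_t\}$. It is the indicator of a convex set containing $S$, and $q_t=U_t$ because there are no plateaus above $s^*$. The modified run is therefore $S$-admissible.

By (13) and Hoeffding's inequality, at least $T/4$ rounds have $U_t\le1/2$, except with probability $e^{-T/8}\le\delta$. If in addition $t^*\ge T$, then
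$$
\sum_{t<T}(1-q_t)\ge T/8>10^4\Lambda/\beta .
$$
By Theorem 2, this has probability at most $\delta$. Finally, $NT=O(N\ell\Lambda^2/\alpha)$, which gives the stated count. ∎

## E Convergence Analysis for Noisy Evaluations

*Proof of Theorem 4.* Condition (1) holds for large $c$, because $T\le n$ and $\kappa$ is polynomial in $c$ and $H$. Condition (2) holds by the choice of $\alpha$.

Put $s^*=f^*+n^{-2}$ and $\tilde f=\max\{f,s^*\}$. By (F2), the noise density is bounded by one, and it is unimodal. Shifting it by at most $n^{-2}$ therefore changes its law by at most $n^{-2}$ in total variation. So the runs on $f$ and $\tilde f$ can be coupled to agree with probability at least $1-1/n$. The expected clipped regret on $f$ then exceeds that on $\tilde f$, measured against $s^*$, by at most $2$. It remains to analyze $\tilde f$, which is convex and attains its minimum on all of $S=\{f\le s^*\}$.

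Let $F$ be the distribution function of the noise. It is nondecreasing and log-concave. By Appendix D, the run is $S$-admissible with
$$
w_t(x)=\frac{F(s_t-\tilde f(x))}{F(s_t-s^*)},\qquad q_t=\frac{U_t}{F(s_t-s^*)} .
$$
Let $r_t=\int\min\{1,\tilde f-s^*\}\,dP_t$, and suppose that $U_t\le1/2$. There are two cases.

- If $F(s_t-s^*)\ge3/4$, then $1-q_t\ge1/3\ge r_t/7$.
- Otherwise, use (F2), which gives $(\log F)'\ge1/(3\sqrt3)\ge1/6$ wherever $0<F\le3/4$. Then $w_t\le e^{-(\tilde f-s^*)/6}$. Since $1-e^{-x/6}\ge\min\{1,x\}/7$ for $x\ge0$, again $1-q_t\ge r_t/7$.

The quantity $r_t$ is determined by the past. So (13), and Theorem 2 with $\delta=1/n$, bound the expected clipped regret on $\tilde f$ by
$$
N\,\mathbb E\sum_{t<T}r_t\le14N\,\mathbb E\sum_{t<T}(1-q_t)\le14\Big(\frac{10^4N\Lambda}{\beta}+1\Big).
$$
Finally,
$$
\frac{N\Lambda}{\beta}=\frac{N\kappa\Lambda}{\alpha}\le N\kappa\Lambda+\sqrt{\tfrac Nk\,\kappa\Lambda\,(d+\ell)\,n},
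$$
and $\kappa=c_0\ell\Lambda$. ∎

## F Lower Bound

*Proof of Theorem 5.* Let $W=\{x\in\mathbb R^2:x_1>0,\ |x_2|\le e^{-L}x_1\}$, and define
$$
f(x)=\begin{cases}-1/x_1,&x\in W,\\ \arctan(|x_2|/x_1),&x_1>0,\ x\notin W,\\ 2-x_1,&x_1\le0.\end{cases}
$$
Its sublevel sets are triangles $W\cap\{x_1\le r\}$, wedges with apex at the origin, and half-planes. Its level sets are null. Take
$$
S=\{f\le-1\}=W\cap\{x_1\le1\},\qquad P_0=\mathcal N((4,0),I).
$$
The area of $S$ is $e^{-L}$, so $\log(1/P_0(S))=L+O(1)$.

By symmetry in $x_2$, the mean has the form $(m_t,0)$ and the covariance has the form $\operatorname{diag}(\sigma_t^2,\varsigma_t^2)$. By Lemma 1(a), $\sigma_t$ and $\varsigma_t$ are nonincreasing. While $m_t>0$, the selected set is a wedge or a triangle, and it is a wedge if $P_t(W)<1/2$.

As before, $a$ and $\Sigma$ denote the whitened moments of the selected law. The selected set has probability $1/2$, so each whitened coordinate has density at most $2/\sqrt{2\pi}<1$.

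*Step 1: wedge rounds push the mean away.* Let $\varrho_t=m_t/\sigma_t$, and suppose that $\varrho_t\ge4$ and that round $t$ selects a wedge. In whitened coordinates its closure $K$ is a cone with apex $u=(-\varrho_t,0)$. Hence $\gamma(u+r(K-u))$ does not depend on $r>0$. Differentiating at $r=1$ gives $\mathbb E[2-\langle z,z-u\rangle]=0$, that is, $D=0$. Equivalently,
$$
a_1(\varrho_t+a_1)=\Delta .
$$
Lemma 1(a) and (b) give $1/100\le\Delta\le2$. The centroid lies inside the wedge, so $\varrho_t+a_1>0$. It follows that $0<a_1\le1/2$, and therefore
$$
m_t\le m_{t+1}\le m_t+\frac\alpha2,\qquad\varrho_{t+1}^2\ge\varrho_t^2+2\alpha a_1\varrho_t\ge\varrho_t^2+\frac\alpha{100}.\tag{14}
$$

*Step 2: there are many wedge rounds.* Let $t_0=\min\{L/(4\beta),\,L^2/\alpha\}$. A density bounded by one has variance at least $1/12$. Thus
$$
\varsigma_{t+1}^2\ge(1-\beta+\beta/12)\,\varsigma_t^2\ge12^{-\beta}\varsigma_t^2,
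$$
and $\varsigma_t\ge e^{-L/2}$ for $t\le t_0$. If $t\le t_0$ and all earlier rounds selected wedges, then (14) gives $4\le m_t\le4+L^2$. Consequently
$$
P_t(S)\le P_t(W)\le\frac{e^{-L}(m_t+1)}{\varsigma_t}\le(5+L^2)\,e^{-L/2}<\frac12 .
$$
By induction, every round $t\le t_0$ selects a wedge and has $P_t(S)<1/2$.

*Step 3: the mean cannot return.* We claim that $m_t-4\kappa\sigma_t$ does not decrease in any round with $m_t>0$. In a wedge round, $a_1(\varrho_t+a_1)=\Delta\ge0$ gives $a_1\ge0$, and the claim follows.

In a triangle round, the first whitened coordinate has a density $\pi(z)\propto e^{-z^2/2}h(z)$ on an interval $(-\varrho_t,z_+]$. Here $h(z)$ is the Gaussian measure of the vertical section of $W$. It is nondecreasing and concave on this interval, and vanishes at $-\varrho_t$. So $\psi=h'/h$ is nonnegative and nonincreasing. Integrating the derivatives of $\pi(z)$ and $(z-a_1)\pi(z)$ gives
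$$
\pi(z_+)=\mathbb E\psi-a_1\ge-a_1,\qquad(z_+-a_1)\,\pi(z_+)=1-\Sigma_{11}+\operatorname{Cov}(z,\psi)\le1-\Sigma_{11}.
$$
Since $\pi\le1$, we have $z_+-a_1\ge1/2$. Hence $-a_1\le2(1-\Sigma_{11})$. Also,
$$
\sigma_{t+1}=\sigma_t\sqrt{1-\beta(1-\Sigma_{11})}\le\sigma_t-\tfrac\beta2\,\sigma_t(1-\Sigma_{11}).
$$
Therefore $m_t-m_{t+1}=-\alpha\sigma_ta_1\le4\kappa(\sigma_t-\sigma_{t+1})$, which proves the claim.

*Step 4: conclusion.* Suppose that $\kappa\le L/25600$. Then $\alpha t_0=\kappa L/4$. At $t_1=\lfloor t_0\rfloor+1$, inequality (14) gives $\varrho_{t_1}^2\ge\kappa L/400\ge(8\kappa)^2$. Hence
$$
m_{t_1}-4\kappa\sigma_{t_1}\ge m_{t_1}/2\ge2 .
$$
By Step 3 and induction, $m_t\ge2$ for all $t\ge t_1$. So $P_t(S)\le P_t(x_1\le1)<1/2$ for all such $t$. Together with Step 2, this proves (i), and it proves (ii) for these values of $\kappa$.

If instead $\kappa>L/25600$, then $t_0\ge\alpha t_0=\min\{\kappa L/4,L^2\}\ge L^2/102400$, and Step 2 gives (ii). We may take $c'=1/102400$. ∎
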